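\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\def\E{\mathbb E}
\def\cF{\mathcal F}
\def\cP{\mathcal P}
\def\cU{\mathcal U}
\def\cC{\mathcal C}
\def\cI{\mathcal I}
\def\lm{\ell_{\max}}
\def\eop{\hfill$\square$}

\begin{document}

\title{Minimax rates for the assessment of time of hatching\\ from temperature-dependent growth profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The age of fly larvae found on a body can be inferred from their lengths, the temperature record of the scene and laboratory growth curves obtained at constant temperatures. We determine the minimax rate for the hatching time in the differential equation model of Pigoli et al.\ (2017). For four times differentiable growth curves and $N$ laboratory measurements, their error bound is at best of order $N^{-1/9}$. We show that the optimal order is $N^{-3/11}$ for feeding larvae, $N^{-1/4}$ for post-feeding larvae and $N^{-2/9}$ when the larvae may be at their peak length. The last two results assume that the peak length does not depend on temperature, without which the equation need not have a solution past the peak. The upper and lower bounds agree up to constants, jointly in the numbers of incubator temperatures, sampling times, replicates, temperature readings and larvae collected at the scene. They are attained by an explicit estimator, need only errors with bounded variance, and extend to smoother curves.
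\end{abstract}

\section{Introduction}

Blow flies reach a body soon after death, so the age of their oldest larvae bounds the post-mortem interval from below. A larva lengthens while it feeds, reaches a peak and then shortens until pupariation, at a speed governed by temperature. Reference data come from incubators kept at constant temperatures, whereas the temperature at a crime scene fluctuates.

\citet{pigoli} connect the two settings by a differential equation: at each instant, a larva grows as a laboratory larva of the same length and phase would at the current temperature. They estimate the hatching time by smoothing, curve registration and least squares. Suppose that there are $K$ incubator temperatures with $n$ sampling times each, $M$ temperature readings at the scene and $n_{obs}$ larvae collected there. Their main result (Theorem 4) bounds the error by a sum involving several bandwidths. It contains $h_L^2+(nh_L^6)^{-1/3}$ and $h_{pup}+(Kh_{pup})^{-1/2}$, and with the best bandwidths it is
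\begin{equation}\label{eq:old}
O_P\big(n^{-1/6}+K^{-1/3}+M^{-1}+n_{obs}^{-1/2}\big).
\end{equation}
In terms of the total number $N$ of laboratory measurements, this is never smaller than $N^{-1/9}$. (An earlier version of their paper has no pupariation term and gives at best $N^{-1/7}$.) We know of no sharper bound, and of no lower bound, for this problem.

In this paper we find the optimal rate. It depends on how far the larvae have developed. For four times differentiable curves, as in \citet{pigoli}, and with $\Delta=K^{-1}+M^{-1}+n^{-3}$, it is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Larvae at the scene & Minimax rate for the hatching time\\
\hline
feeding, away from the peak & $N^{-3/11}+\Delta+n_{obs}^{-1/2}$\\
post-feeding, away from the peak & $N^{-1/4}+\Delta\log(1/\Delta)+n_{obs}^{-1/2}$\\
either phase, peak included & $N^{-2/9}+n^{-2}+\Delta\log(1/\Delta)+n_{obs}^{-1/4}$\\
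\hline
\end{tabular}
\end{center}
In every row, the laboratory terms are of smaller order than those of (\ref{eq:old}), whatever the relative sizes of $n$ and $K$. The lower bounds also show that the term $M^{-1}$ in (\ref{eq:old}) cannot hold uniformly after the peak, and that $n_{obs}^{-1/2}$ cannot hold uniformly near it. We do not need the quadratic warping functions of \citet{pigoli}. We do impose conditions on the design, the temperature profile and the shape of the curves which are not on their list; Appendix~\ref{app:A} gives the comparison.

From a statistical point of view, the problem belongs to nonparametric inference for differential equations. \citet{paul} estimate the dynamics of a single monotone trajectory, and \citet{schotz} and \citet{schotzsiebel} give upper and lower bounds for autonomous vector fields. It is known that integrating an undersmoothed estimator can improve on its pointwise rate \citep{goldstein}. This was exploited for integral curves by \citet{koltchinskii}, with lower bounds by \citet{sakhanenko}, and for integrals over submanifolds by \citet{chen}. We use the same principle. Those results do not cover our setting, where the vector field is not observed, is driven by an arbitrary Lipschitz temperature profile and has a square root singularity at the peak. To deal with the peak we combine the classical Morse coordinate with a bandwidth that varies with the distance to the peak. Estimation of the location and height of a peak from a smoothed curve goes back at least to \citet{muller}.

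Section~\ref{sec:model} describes the model and the estimator, and Section~\ref{sec:asymp} states the results. Assumptions and proofs are in the appendices.

\section{Model and methods}\label{sec:model}

Temperatures are rescaled to $[0,1]$. The mean length at age $u$ under the constant temperature $T$ is $L_T(u)$, for $u$ between $0$ and the pupariation age $p_T$. The curve $L_T$ starts at the hatching length $\ell_h$, increases up to the age $u_T$ and then decreases. It has $m+1$ bounded derivatives, where $m\ge3$ is an integer; the setting of \citet{pigoli} is $m=3$. Throughout, $c$ and $C$ are positive constants that depend only on $m$ and on the constants $A$, $\delta$ of Appendix~\ref{app:A}, and may change from line to line.

\subsection{Estimation of the growth process}

\noindent{\em Data and differential equation model.} In the laboratory one observes
$$
Y_{kjl}=L_{T_k}(t^k_j)+\varepsilon_{kjl}
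$$
at temperatures $T_1,\dots,T_K$ and ages $t_j^k$ with spacing of order $1/n$. There are at least $\nu\ge1$ replicates $l$ at each design point, with mean $\overline Y_{kj}$. We set
$$
N=nK\nu,\qquad \Delta=K^{-1}+M^{-1}+n^{-m}.
$$
At the scene the temperature at time $t$ is $\theta(t)$. It is recorded on a grid with mesh of order $1/M$, and $\bar\theta(t)$ is the latest reading at time $t$. The larvae hatch at the unknown time $t_h$, and their mean length follows the equation of \citet{pigoli},
\begin{equation}\label{eq:dem}
L'(t)=L'_{\theta(t)}\circ L_{\theta(t)}^{-1}\circ L(t),\qquad L(t_h)=\ell_h,
\end{equation}
where the inverse is taken on the branch of the current phase. At time $t^*$ one observes the phase and $n_{obs}$ lengths with expectation $\ell^*=L(t^*)$ and average $\overline Y^*$.\\

\noindent{\em Three developmental regimes.} We consider the following classes of models satisfying (H1)--(H4) of Appendix~\ref{app:A}.
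\begin{itemize}
\item[$\cF$:] The larvae are feeding and $\ell^*\le\inf_T L_T(u_T)-\delta$. The peak length may depend on $T$.
\item[$\cU$:] The peak length $L_T(u_T)=\lm$ is unknown but the same for all $T$. The larvae are in either phase or at the peak. If they are post-feeding, then $\ell^*\ge\sup_TL_T(p_T)+\delta$.
\item[$\cP$:] The model is in $\cU$, the larvae are post-feeding and $\ell^*\le\lm-\delta$.
\end{itemize}
A common peak length is necessary if (\ref{eq:dem}) is to be solvable through the peak for every Lipschitz profile. Indeed, $\mu(T)=L_T(u_T)$ is Lipschitz, so if it is not constant it has a nonzero derivative at some interior $T$. Let a larva reared at $T$ peak at time $0$, and then move the temperature at unit speed so that $\mu(\theta(t))\le\mu(T)-at$ for some $a>0$ and small $t$. A solution must satisfy $0\le\mu(\theta(t))-L(t)\le Ct$. This gives $|L'(t)|\le Ct^{1/2}$ and $L(t)\ge\mu(T)-Ct^{3/2}$, a contradiction.\\

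\noindent{\em Stage and speed.} Define the stage $X_T$ and a factor $w$ by
$$
\begin{array}{lll}
\text{on }\cF: & X_T(u)=L_T(u)\quad(u\le u_T), & w(x)=1,\\[2pt]
\text{on }\cU: & X_T(u)=\mathrm{sgn}(u-u_T)\{\lm-L_T(u)\}^{1/2},\qquad & w(x)=-1/(2x).
\end{array}
$$
Everything defined on $\cU$ applies to its subclass $\cP$. The speed at stage $x$ is
$$
G(T,x)=X_T'\circ X_T^{-1}(x)=w(x)\,L_T'\circ X_T^{-1}(x),
$$
where the second expression requires $x\neq0$ on $\cU$. In this coordinate (\ref{eq:dem}) reads
\begin{equation}\label{eq:stage}
x'(t)=G(\theta(t),x(t)),\qquad x(t_h)=x_h:=X_T(0).
\end{equation}
We take (\ref{eq:stage}) as the meaning of (\ref{eq:dem}) at the peak; it selects the solution that does not pause there. Put $x^*=x(t^*)$. Lemma~\ref{lem} below provides constants with $0<c_G\le G\le C_G$ at all relevant stages.\\

\noindent{\em Smoothing in age and temperature.} Fix a smooth function $\chi\ge0$, supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. For a bandwidth $h$, let $P_{ki}$ be the least squares polynomial of degree $m$ for the points $(t_j^k,\overline Y_{kj})$ with $|t_j^k-ih|\le2h$. Set
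$$
\widetilde L_{k,h}(u)=\sum_i\chi(u/h-i)P_{ki}(u),\qquad
\widehat L_{T,h}=\text{average of }\widetilde L_{k,h}\text{ over }\{k:|T_k-T|\le h^m\}.
$$
The domain of $\widehat L_{T,h}$ is $I_{T,h}=[0,\min_kp_{T_k}-2Ah^m]$, with the minimum over the same $k$.

The bandwidth depends on the stage. With $C_0$ a sufficiently large constant, put
$$
\begin{array}{lll}
\text{on }\cF: & h_0=\max\{N^{-1/(3m+2)},C_0\Delta^{1/m}\},\qquad & r(x)=1,\\[2pt]
\text{on }\cU: & h_0=\max\{N^{-1/(3m+3)},C_0\Delta^{1/m}\}, & r(x)=\max\{|x|,h_0\},
\end{array}
$$
and in both cases
$$
h(x)=\max\big\{(Nr(x))^{-1/(3m+2)},\,C_0\Delta^{1/m}\big\},\qquad s=h_0^{m/2}.
$$

\noindent{\em Estimating the speed.} The length corresponding to stage $x$ is estimated by $\widehat\ell=x$ on $\cF$ and by $\widehat\ell=\max\widehat L_{T,h_0}-x^2$ on $\cU$. Let $\widehat u$ be the smallest element of $\{u:\widehat L_{T,h(x)}(u)\ge\widehat\ell\,\}$, or the largest one on $\cU$ when $x>0$. Define
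$$
\widetilde G(T,x)=w(x)\,\widehat L'_{T,h(x)}(\widehat u)\quad\text{truncated to }[c_G/2,\,2C_G],
$$
and $\widetilde G(T,x)=c_G$ if the set is empty. Finally, $\widehat G(T,\cdot)$ is the piecewise linear interpolant of $\widetilde G(T,\cdot)$ at the nodes $x_i=(i+1/2)s$, $i\in\mathbb Z$.

\subsection{Estimation of the hatching time}

We first estimate the stages at hatching and at collection. Let $\widehat\ell_h=\widehat L_{0,h_0}(0)$. On $\cF$ take $\widehat x_h=\widehat\ell_h$ and $\widehat x^*=\overline Y^*$.

On $\cU$ we also need the peak length. Let $\check u_k$ be the smallest maximiser of $\widehat L_{T_k,h_0}$, computed from the observations with odd $j$ only. Then set
$$
\widehat\ell_{\max}=\frac1K\sum_{k=1}^K\widetilde L_{k,h_1}(\check u_k),\qquad h_1=\max\{N^{-1/(2m+3)},C_0/n\},
$$
with $\widetilde L_{k,h_1}$ computed from the observations with even $j$. Take $\widehat x_h=-(\widehat\ell_{\max}-\widehat\ell_h)_+^{1/2}$ and $\widehat x^*=\pm(\widehat\ell_{\max}-\overline Y^*)_+^{1/2}$, with the plus sign for post-feeding larvae.

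Extend $\theta$ and $\bar\theta$ by constants outside the recording period. The estimator $\widehat t_h$ is defined by
\begin{equation}\label{eq:est}
\widehat x'(t)=\widehat G(\bar\theta(t),\widehat x(t)),\qquad\widehat x(t^*)=\widehat x^*,\qquad\widehat x(\widehat t_h)=\widehat x_h.
\end{equation}
It exists and is unique, because $\widehat G$ is Lipschitz in $x$ and at least $c_G/2$. It is computed by a single backward integration.

\section{Asymptotic properties}\label{sec:asymp}

The analysis has five steps. The first three concern the constant temperature curves, the peak length and the speed. The fourth gives the rate of $\widehat t_h$, and the fifth shows that this rate is optimal. All statements hold under (H1)--(H4) once $\min(n,K,M,n_{obs})$ is large enough. No relation between these four numbers is required and $\nu$ is arbitrary. The symbols $o$ and $O_P$ are uniform over the class considered.\\

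\noindent{\em Step 1: Constant temperature growth profiles.}\\
We allow the smoother to be computed at a slightly wrong temperature $\bar T$. This will account for the difference between $\bar\theta$ and $\theta$.

\begin{theorem}\label{th1}
Let $C_0\Delta^{1/m}\le h\le h_0$ and $|\bar T-T|\le h^m$. On $I=I_{\bar T,h}$ write $\widehat L_{\bar T,h}-L_T=B+Z$, with $B$ nonrandom and $Z$ centred. Then $|B|+|B'|+h|B''|\le Ch^m$, and on $\cU$ also $|B(v)|\le Ch^m(h+|v-u_T|)$. For each $u\in I$, the variable
$$
\Gamma(u)=\max_{q=0,1,2}\ \sup_{v\in I}\frac{h^q|Z^{(q)}(v)|}{1+|v-u|/h}
$$
satisfies $\E\,\Gamma(u)^2\le C/(Nh^{m+1})$.
\end{theorem}

\noindent{\em Step 2: Peak length.}\\
All $K$ experiments carry information about $\lm$, and errors in the peak ages enter only through their squares.

\begin{theorem}\label{th2}
On $\cU$, $\E|\widehat\ell_{\max}-\lm|\le C\eta$, where $\eta=h_0^{2m}+h_1^{m+1}\le2h_0^{m+1}$.
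\end{theorem}

\noindent{\em Step 3: Speed.}\\
The error in the speed splits into a centred term that depends only on nearby data and a remainder. Let $c_1$ be the constant of Lemma~\ref{lem}. For $x<x_h$ we set $G(T,x)=G(T,x_h)$ and $X_T^{-1}(x)=0$.

\begin{theorem}\label{th3}
Let $x\in[x_h-2s,x^*+c_1]$ be a node, $h=h(x)$, $r=r(x)$ and $|\bar T-T|\le h^m$. Then $\widetilde G(\bar T,x)-G(T,x)=\xi+R$. Here $\xi$ is a linear combination, with nonrandom coefficients, of the errors $\varepsilon_{kjl}$ with $|T_k-T|\le2h^m$ and $|t_j^k-X_T^{-1}(x)|\le3h$, and
$$
\E\,\xi^2\le C\,\frac{h^{2m-1}}r,\qquad
\E|R|\le C\Big(\frac{h^m}r+\frac{h_0^{m+1}}{r^2}+s\,1_{\{x<x_h\}}\Big).
$$
On $\cU$ one can take $\xi=0$ when $|x|<h_0$.
\end{theorem}

\noindent{\em Step 4: Hatching time.}\\
The temperature may return to the same value many times, but the larva passes through each stage only once. Over a stretch of stages of length $r$ it therefore meets about $r/h$ independent values of $\xi$, whatever the profile. This averaging leads to the main result.

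\begin{theorem}\label{th4}
For $\cC\in\{\cF,\cP,\cU\}$, $\widehat t_h-t_h=O_P(\rho_{\cC})$ uniformly over $\cC$, where
\begin{eqnarray*}
\rho_{\cF}&=&N^{-m/(3m+2)}+\Delta+n_{obs}^{-1/2},\\
\rho_{\cP}&=&N^{-m/(3m+3)}+\Delta\log(1/\Delta)+n_{obs}^{-1/2},\\
\rho_{\cU}&=&N^{-(m+1)/(4m+6)}+n^{-(m+1)/2}+\Delta\log(1/\Delta)+n_{obs}^{-1/4}.
\end{eqnarray*}
\end{theorem}
The same bounds hold for the hatching interval $t^*-t_h$. Note that one estimator serves for both $\cP$ and $\cU$.\\

\noindent{\em Step 5: Optimality.}\\
Consider the regular design $p_T\equiv1$, $T_k=(k-1)/(K-1)$, $t_j^k=(j-1)/(n-1)$, with $\nu$ replicates, $t^*=0$ and temperature readings at the times $-i/M$, $0\le i\le M$.

\begin{theorem}\label{th5}
For the regular design with standard normal errors, and for $\cC\in\{\cF,\cP,\cU\}$,
$$
\inf_{\widetilde t}\ \sup_{\cC}\ P\big(|\widetilde t-t_h|\ge c\,\rho_{\cC}\big)\ge c,
$$
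where the infimum is over all estimators.
\end{theorem}
The curves used in the proof have peak and pupariation ages that do not depend on $T$. They thus have the registered form assumed by \citet{pigoli}, with a single quadratic warping function, and that assumption would not improve the rates.

\section{Conclusions}

Theorems~\ref{th4} and~\ref{th5} give the minimax rate for the hatching time in each developmental regime, including the logarithmic factors. They show that passing through the peak has a lasting cost: post-feeding larvae are harder to date than feeding ones, even when they are collected long after the peak. They also indicate how to allocate laboratory effort. For feeding larvae and $m=3$, the laboratory error has the optimal order $N^{-3/11}$ exactly when $K$ is at least of order $N^{3/11}$ and $n$ is at least of order $N^{1/11}$. By contrast, optimising (\ref{eq:old}) would suggest taking $n$ of order $K^2$.

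The results are asymptotic, and we have not studied the estimator numerically. Its tuning uses $m$, $A$ and $\delta$. The rates are worst cases over Lipschitz temperature profiles, and particular profiles may allow faster ones. Data-driven bandwidths, errors in the temperature readings and a model that passes through a temperature-dependent peak are left for future work.

\appendix

\section{Assumptions}\label{app:A}

Fix $A\ge10$ and $0<\delta\le1/20$. The first two assumptions concern the constant temperature curves, and hold for all $T,T'\in[0,1]$.
\begin{itemize}
\item[(H1)] $L_T\in C^{m+1}[0,p_T]$ and $|L_T^{(q)}|\le A$ for $0\le q\le m+1$. Also $p_T\le A$, $|p_T-p_{T'}|\le A|T-T'|$, and $|L_T^{(q)}-L_{T'}^{(q)}|\le A|T-T'|$ on the common domain for $q=0,1$.
\item[(H2)] $L_T(0)=\ell_h$, an unknown constant. There is $u_T\in[\delta,p_T-\delta]$ such that, for all $u$, $(u_T-u)L_T'(u)\ge(u_T-u)^2/A$.
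\end{itemize}
The other two concern the laboratory experiment and the scene.
\begin{itemize}
\item[(H3)] Every subinterval of $[0,1]$ of length $A/K$ contains some $T_k$. The ages $0=t_1^k<\dots<t_{n_k}^k=p_{T_k}$ have gaps between $1/(An)$ and $A/n$. The errors $\varepsilon_{kjl}$ are independent and centred, with variance at most $A$.
\item[(H4)] The profile $\theta:[t_a,t^*]\to[0,1]$ is $A$-Lipschitz, $t^*-t_a\le A$ and $t_h\in[t_a,t^*-\delta]$. The recording grid contains $t_a$ and $t^*$ and has mesh at most $A/M$. The lengths at the scene have mean $\ell^*$ and variance at most $A$, and are independent of each other and of the laboratory data.
\end{itemize}
For $m=3$, (H1) follows by the chain rule from (H1)--(H3) of \citet{pigoli}, if their bounds are uniform and $p_T$ is positive and Lipschitz. Our (H2) adds to their nondegenerate peak a common hatching length and a nonzero slope away from the peak. The spacing conditions in (H3) and the conditions on $\theta$ and $t_h$ in (H4) are also additions to their list.

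\section{Proofs}

\subsection{Preliminaries}

By (H1) and (H2),
\begin{equation}\label{eq:slope}
|u-u_T|/A\le|L_T'(u)|\le A|u-u_T|.
\end{equation}

\begin{lemma}\label{lem}
There are positive constants $c_1,c_G,C_G$ with the following properties for every $T$. The interval $J=[x_h,x^*+c_1]$ lies in the range of $X_T$, and $X_T^{-1}(J)$ lies in $[0,u_T-c]$ on $\cF$ and in $[0,p_T-c]$ on $\cU$. On $J$ we have $c_G\le G(T,\cdot)\le C_G$, and both $G(T,\cdot)$ and its derivative are $C$-Lipschitz. On $\cU$, $c|u-u_T|\le|X_T(u)|\le C|u-u_T|$.
\end{lemma}

\noindent{\em Proof.} On $\cF$, lengths up to $\ell^*+\delta/2$ are at least $\delta/2$ below the peak. They are reached at ages at most $u_T-c$, where $L_T'\ge c$ by (\ref{eq:slope}). The claims follow from (H1).

On $\cU$, write $Q(z)=\lm-L_T(u_T+z)=z^2\phi(z)$, with $\phi(z)=\int_0^1(1-v)Q''(vz)\,dv$. Then $\phi\ge1/(2A)$ by (\ref{eq:slope}), and $\phi,\phi',\phi''$ are continuous and bounded. The function $z\phi(z)=\int_0^1Q'(vz)\,dv$ has a bounded third derivative, so $z\phi'''(z)$ is bounded for $z\ne0$. Hence $X_T(u_T+z)=z\phi(z)^{1/2}$ has a bounded, Lipschitz second derivative. Its first derivative $Q'(z)/\{2z\phi(z)^{1/2}\}$ lies in $[c,C]$. Finally, $X_T(p_T)\ge x^*+c$. This follows from $p_T-u_T\ge\delta$ if $x^*\le0$, and from $X_T(p_T)^2\ge(x^*)^2+\delta$ otherwise. Take $c_1$ to be half of this last constant $c$.\eop\\

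By (H1), $G$ is also continuous in $T$, so (\ref{eq:stage}) is well posed. For bounded $x$, the quantities $h=h(x)$ and $r=r(x)$ satisfy
\begin{equation}\label{eq:bw}
h\le h_0\le r\le C,\qquad rh\ge h_0^2,\qquad\frac1{Nh^{m+1}}\le rh^{2m+1},\qquad s=o(h).
\end{equation}
On $\cF$ this is immediate. On $\cU$, note that $h=h_0$ when $r=h_0$, that $h$ is nonincreasing and $rh$ is increasing in $r$, and that $h\ge ch_0^{12/11}$ while $s\le h_0^{3/2}$.

\subsection{Proof of Theorem \ref{th1}}

First let $h$ be any small bandwidth with $nh\ge C_0$. Each fitting window that contributes to $\widetilde L_{k,h}$ meets $[0,p_{T_k}]$ in an interval of length at least $h$. By (H3), for $C_0$ large, the Gram matrix of the monomials $(t_j^k/h-i)^q$, $0\le q\le m$, has eigenvalues between $cnh$ and $Cnh$. Hence $\widetilde L_{k,h}(u)=\sum_jW_j(u)\overline Y_{kj}$, where $W_j(u)=0$ for $|t_j^k-u|>3h$ and $|W_j^{(q)}|\le C/(nh^{q+1})$. The smoother reproduces polynomials of degree $m$. Taylor's formula and independence give, for $0\le q\le3$,
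\begin{equation}\label{eq:lp}
|\E\widetilde L_{k,h}^{(q)}(u)-L_{T_k}^{(q)}(u)|\le Ch^{m+1-q},\qquad
\mathrm{Var}\,\widetilde L_{k,h}^{(q)}(u)\le\frac C{n\nu h^{2q+1}}.
\end{equation}
This argument, and the rest of the proof, also apply when only odd or only even $j$ are used.

The average $\widehat L_{\bar T,h}$ involves at least $cKh^m$ temperatures, all within $2h^m$ of $T$. In particular $[0,p_T-4Ah^m]\subset I\subset[0,p_T]$. The bounds on $B$ and $B'$ follow from (\ref{eq:lp}) and (H1). For $B''$, use in addition the interpolation inequality $\|f'\|_\infty\le C(h^{-1}\|f\|_\infty+h^{m-1}\|f^{(m)}\|_\infty)$ with $f=L'_{T_k}-L_T'$.

On $\cU$ we have $|L'_{T_k}(u_T)|\le Ch^m$. By (\ref{eq:slope}), $|u_{T_k}-u_T|\le Ch^m$ and so $|L_{T_k}(u_T)-\lm|\le Ch^{2m}$. Thus $|B(u_T)|\le Ch^{m+1}$, and integrating $B'$ gives the refined bound.

By (\ref{eq:lp}), $h^{2q}\,\E Z^{(q)}(v)^2\le C/(Nh^{m+1})$ for $q\le3$. On an interval of length $h$ one has $\sup f^2\le C(h^{-1}\int f^2+h\int f'^2)$. So on any such interval in $I$, $\E\sup(h^qZ^{(q)})^2\le C/(Nh^{m+1})$ for $q\le2$. Cover $I$ by such intervals and use $\sum_{i\ge0}(1+i)^{-2}<\infty$.\eop

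\subsection{Proof of Theorem \ref{th2}}

Apply Theorem~\ref{th1} with $h=h_0$, and write $\widehat L=\widehat L_{\bar T,h_0}$ and $\Gamma_0=\Gamma(u_T)$. By (\ref{eq:bw}) with $r=h_0$, $\E\Gamma_0^2\le Ch_0^{2m+2}$. Treating $|z|\le h_0$ and $|z|>h_0$ separately gives $|Z(u_T+z)-Z(u_T)|\le3\Gamma_0|z|/h_0$. Therefore, on the whole domain,
\begin{equation}\label{eq:peak1}
\widehat L(u_T+z)-\widehat L(u_T)\le-\frac{z^2}{2A}+C|z|\,(h_0^m+\Gamma_0/h_0).
\end{equation}
The right-hand side is at most $C(h_0^m+\Gamma_0/h_0)^2$, and $|\widehat L(u_T)-\lm|\le Ch_0^{m+1}+\Gamma_0$. So any maximiser $\widehat u_T$ of $\widehat L$ satisfies
\begin{equation}\label{eq:peak2}
|\widehat u_T-u_T|\le C(h_0^m+\Gamma_0/h_0),
\end{equation}
and
\begin{equation}\label{eq:peak3}
|\max\widehat L-\lm|\le C(h_0^{m+1}+\Gamma_0)\quad\text{whenever }\Gamma_0\le h_0^2.
\end{equation}
Applied to the odd observations, (\ref{eq:peak2}) gives $\E|L_{T_k}(\check u_k)-\lm|\le C\,\E(\check u_k-u_{T_k})^2\le Ch_0^{2m}$. Given the odd observations, the $K$ summands of $\widehat\ell_{\max}$ are independent. By (\ref{eq:lp}), the conditional mean of $\widehat\ell_{\max}$ is within $Ch_1^{m+1}$ of $K^{-1}\sum_kL_{T_k}(\check u_k)$, and its conditional variance is at most $C/(Nh_1)\le Ch_1^{2m+2}$. This proves the bound, and $\eta\le2h_0^{m+1}$ because $h_1\le h_0\le1$.\eop

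\subsection{Proof of Theorem \ref{th3}}

Write $u=X_T^{-1}(x)$, $\ell=L_T(u)$, $\widehat L=\widehat L_{\bar T,h}=L_T+B+Z$ and $\Gamma=\Gamma(u)$. On $\cU$ let $\Gamma_0$ be as in the previous proof, and on $\cF$ put $\Gamma_0=0$. For a small constant $\kappa\in(0,1]$, let $\Omega=\{\Gamma\le\kappa h^2,\ \Gamma_0\le\kappa h_0^2\}$. In the bounds that hold on $\Omega$, the constants do not depend on $\kappa$. Once $\kappa$ is fixed, Theorem~\ref{th1}, (\ref{eq:bw}) and $m\ge3$ give
\begin{equation}\label{eq:bad}
\E\Gamma^2\le Crh^{2m+1},\qquad P(\Omega^c)\le C(h^{2m-3}+h_0^{2m-2})\le C(h^m+h_0^{m+1}).
\end{equation}

\noindent{\em Away from the peak.} Suppose that we are on $\cF$, or on $\cU$ with $|x|\ge h_0$. Then $|w(x)|\le1/r$. Set $\xi=w(x)Z'(u)$. It has the stated form, and $|\xi|\le\Gamma/(rh)$ gives the bound on $\E\xi^2$.

We treat the increasing branch; the decreasing one follows by reversing the age axis. By (\ref{eq:slope}) and Lemma~\ref{lem}, there is $c_2>0$ such that
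$$
L_T(v)-\ell\le-c_2r(u-v)\ \text{ for }v\le u,\qquad L_T(v)-\ell\ge c_2r(v-u)\ \text{ for }u\le v\le u+c_2r.
$$
Theorem~\ref{th1} gives $|B(v)|\le Ch^m(r+|v-u|)$ and $|Z(v)|\le\Gamma+\Gamma|v-u|/h$. Hence, on $\Omega$ and for $\kappa$ small,
$$
\big|\{\widehat L(v)-\widehat\ell\,\}-\{L_T(v)-\ell\}\big|\le D+\tfrac12c_2r|v-u|,\qquad D=|\widehat\ell-\ell|+Ch^mr+\Gamma.
$$
By (\ref{eq:peak3}), $|\widehat\ell-\ell|\le C(h_0^{m+1}+\Gamma_0+s1_{\{x<x_h\}})$ on $\Omega$. Since $r\ge c$ when $x<x_h$, (\ref{eq:bw}) yields $D\le(C\kappa+o(1))rh$. So $d=2D/(c_2r)$ is at most $\min(h,c_2r)$ for $\kappa$ small. The two displays show that $\widehat L(v)<\widehat\ell$ for $v<u-d$ and that $\widehat L(u+d)\ge\widehat\ell$. Thus $\widehat u$ exists and $|\widehat u-u|\le d$.

On $\Omega$ we have $|\widehat L''|\le C$ within distance $h$ of $u$, so
$$
|\widehat L'(\widehat u)-L_T'(u)-Z'(u)|\le C(h^m+D/r).
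$$
Moreover $w(x)L_T'(u)=G(T,x)$, up to an error of at most $Cs$ when $x<x_h$. It follows that $|w(x)\widehat L'(\widehat u)-G(T,x)|\le C\kappa+o(1)$, so the truncation is inactive for $\kappa$ small. Therefore
$$
|R|\le C\big(h^m/r+D/r^2+s1_{\{x<x_h\}}\big)\quad\text{on }\Omega.
$$
As $\E\Gamma\le Ch^mr$ and $\E\Gamma_0\le Ch_0^{m+1}$, this gives the required bound for $\E|R|1_\Omega$. Off $\Omega$ we use $|R|\le C+|\xi|\le C+1+\xi^2$. Then $\E|R|1_{\Omega^c}\le CP(\Omega^c)+\E\xi^2$, which is small enough by (\ref{eq:bad}).\\

\noindent{\em Near the peak.} Suppose that we are on $\cU$ and $0<|x|<h_0$, so that $h=r=h_0$. Set $\xi=0$ and work on $\Omega$. By (\ref{eq:peak1}), the nonempty set $\{\widehat L\ge\max\widehat L-x^2\}$ lies within distance $C_1h_0$ of $u_T$, for a constant $C_1$. In particular it lies in the interior of the domain. Put
$$
Q(z)=\lm-L_T(u_T+z),\qquad\widehat Q(z)=\max\widehat L-\widehat L(\widehat u_T+z),\qquad\gamma=h_0^{m-1}+\Gamma_0/h_0^2.
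$$
Theorem~\ref{th1}, (\ref{eq:peak2}) and $|L_T'''|\le A$ give $|\widehat Q''-Q''|\le C\gamma$ for $|z|\le2C_1h_0$. Both functions vanish at $0$ together with their first derivatives. On this range, therefore,
$$
|\widehat Q'(z)-Q'(z)|\le C\gamma|z|,\qquad|\widehat Q(z)-Q(z)|\le C\gamma z^2.
$$
The points $z_1=u-u_T$ and $z_2=\widehat u-\widehat u_T$ have the sign of $x$ and satisfy $Q(z_1)=\widehat Q(z_2)=x^2$. Since $\gamma\le\kappa+o(1)$, both $|z_1|$ and $|z_2|$ lie between $c|x|$ and $C|x|$ for $\kappa$ small. By (\ref{eq:slope}),
$$
c|x|\,|z_1-z_2|\le|Q(z_1)-Q(z_2)|=|\widehat Q(z_2)-Q(z_2)|\le C\gamma x^2.
$$
Hence $|\widehat Q'(z_2)-Q'(z_1)|\le C\gamma|x|$. Now $G(T,x)=Q'(z_1)/(2x)$, while $\widetilde G(\bar T,x)$ is the truncation of $\widehat Q'(z_2)/(2x)$. So $|R|\le C\gamma$ on $\Omega$, and $\E|R|\le C\,\E\gamma+CP(\Omega^c)\le Ch_0^{m-1}=Ch^m/r$.\eop

\subsection{Proof of Theorem \ref{th4}}

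Let $\rho_0=N^{-m/(3m+2)}+\Delta$ on $\cF$ and $\rho_0=N^{-m/(3m+3)}+\Delta\log(1/\Delta)$ on $\cU$. Then
$$
s^2=h_0^m\le C\rho_0,\qquad\rho_0\le Ch_0^m\log(1/h_0)=o(s).
$$

\noindent{\em A reference path.} Let $x^\circ$ solve $x'=G(\theta(t),x)$ for $t\le t^*$, with $x^\circ(t^*)=\overline Y^*$ on $\cF$ and $x^\circ(t^*)=\pm(\lm-\overline Y^*)_+^{1/2}$ on $\cU$, the sign being that used in $\widehat x^*$. Put $e_1=|x^\circ(t^*)-x^*|$ and $e_2=|\widehat x^*-x^\circ(t^*)|$. The square root is $1/2$-H\"older, and Lipschitz away from zero. So Theorem~\ref{th2} gives
\begin{equation}\label{eq:ends}
\begin{array}{lll}
e_1=O_P(n_{obs}^{-1/2}),\quad&e_2=0&\text{on }\cF,\\[2pt]
e_1=O_P(n_{obs}^{-1/2}),&e_2=O_P(\eta)&\text{on }\cP,\\[2pt]
e_1=O_P(n_{obs}^{-1/4}),&e_2=O_P(\eta^{1/2})\quad&\text{on }\cU.
\end{array}
\end{equation}
In all cases $e_2=o_P(s)$. With probability tending to one $x_h<x^\circ(t^*)\le x^*+c_1/2$, and we work on this event. The path $x^\circ$ equals $x_h$ at a time $t^\circ\in[t^*-C,t^*)$, and $|t^\circ-t_h|\le Ce_1$ by Lemma~\ref{lem} and Gronwall's inequality. Expectations below are conditional on the lengths at the scene, so that $x^\circ$ is nonrandom.

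Since $|\bar\theta-\theta|\le A^2/M\le h(x)^m$, Theorem~\ref{th3} applies to every node in $[x_h-2s,x^*+c_1]$. For these nodes write
$$
\widetilde G(\bar\theta(t),x_i)-G(\theta(t),x_i)=\xi_i(t)+R_i(t).
$$
Let $\Lambda_i$ be the hat function at $x_i$. The path $x^\circ$ spends a time at most $Cs$ within $2s$ of any given node.\\

\noindent{\em Zones.} On $\cF$ all these nodes form one zone. On $\cU$ we group them into the zones $\{|x|<h_0\}$, $\{2^jh_0\le x<2^{j+1}h_0\}$ and $\{2^jh_0\le-x<2^{j+1}h_0\}$, $j\ge0$, omitting the empty ones. Within a zone, $h$ and $r$ vary by a factor of at most two, and we now use these letters for their maxima over the zone. A zone has at most $Cr/s$ nodes. On $\cU$ there are at most $C\log(1/\Delta)$ zones, and $h^m\le C(Nr)^{-m/(3m+2)}+C\Delta$. Summing geometric series, in both regimes,
\begin{equation}\label{eq:zones}
\sum_{\text{zones}}h^m\le C\rho_0,\qquad\sum_{\text{zones}}\frac{h_0^{m+1}}r\le Ch_0^m,\qquad\sum_{\text{zones}}h^{m-1/2}r^{1/2}\le Ch_0^{m-1/2}.
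\end{equation}
At most two of the nodes lie below $x_h$. Theorem~\ref{th3} therefore gives
\begin{equation}\label{eq:sums}
s\sum_i\sup_t\E|R_i(t)|\le C\rho_0=o(s),\qquad s\sum_i\sup_t\E|\xi_i(t)|\le Ch_0^{m-1/2}=o(s).
\end{equation}

\noindent{\em The integrated error.} We claim that
\begin{equation}\label{eq:V}
V=\sup_{t^\circ\le t\le t^*}\Big|\int_t^{t^*}\big\{\widehat G(\bar\theta(v),x^\circ(v))-G(\theta(v),x^\circ(v))\big\}\,dv\Big|\quad\text{satisfies}\quad\E V\le C\rho_0.
\end{equation}
The integrand is $\sum_i\Lambda_i(x^\circ)(\xi_i+R_i)$ plus the error of linear interpolation of $G$. By Lemma~\ref{lem} the latter is at most $Cs^2$, except within $s$ of $x_h$, where it is at most $Cs$. It contributes at most $Cs^2$ to $V$. The $R_i$ contribute at most $C\rho_0$ to $\E V$, by (\ref{eq:sums}).

For the $\xi_i$, fix a zone other than the central zone of $\cU$, where they vanish. Suppose that $x_i$ and $x_{i'}$ are in this zone, and that $\xi_i(t)$ and $\xi_{i'}(t')$ involve a common error for some $t,t'$. By Theorem~\ref{th3}, $T=\theta(t)$ and $T'=\theta(t')$ differ by at most $4h^m$, and $u=X_T^{-1}(x_i)$ and $u'=X_{T'}^{-1}(x_{i'})$ differ by at most $6h$. By (\ref{eq:slope}) and (H1),
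$$
|L_T(u)-L_{T'}(u')|\le Crh+Ch^m\le Crh.
$$
For nodes above $x_h$, the left-hand side is $|x_i-x_{i'}|$ on $\cF$ and $|x_i^2-x_{i'}^2|\ge r|x_i-x_{i'}|$ on $\cU$. A node below $x_h$ is replaced here by $x_h$, which moves it by at most $2s$. In all cases $|x_i-x_{i'}|<C_2h$ for a constant $C_2\ge2$.

Cut the zone into at most $Cr/h$ consecutive blocks $\beta$ of length $C_2h$, and put
$$
V_\beta(t)=\int_t^{t^*}\sum_{x_i\in\beta}\Lambda_i(x^\circ(v))\,\xi_i(v)\,dv.
$$
Nonadjacent blocks use disjoint sets of errors. So the processes $V_\beta$ of even rank are independent and centred, and so are those of odd rank. The integrand of $V_\beta$ vanishes outside a time interval of length $Ch$. By Minkowski's inequality $\E\sup_tV_\beta(t)^2\le Ch^{2m+1}/r$, and hence
$$
\sum_\beta\E\sup_tV_\beta(t)^2\le Ch^{2m}.
$$
Because $x^\circ$ is monotone, $\sum_\beta V_\beta(t)$ is a partial sum of the totals $V_\beta(t^\circ)$, taken in decreasing order of stage, plus at most two further terms $V_\beta(t)$. Doob's inequality, applied to the even and odd blocks separately, gives $\E\sup_t|\sum_\beta V_\beta(t)|\le Ch^m$. Summing over zones with (\ref{eq:zones}) proves (\ref{eq:V}).\\

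\noindent{\em Stability.} The Lipschitz constant of $\widehat G(\bar\theta(t),\cdot)$ on $[x^\circ(t)-s,x^\circ(t)+s]$ is at most
$$
\lambda(t)=C+s^{-1}\sum_{|x_i-x^\circ(t)|\le2s}\big(|\xi_i(t)|+|R_i(t)|\big).
$$
By (\ref{eq:sums}), $\E\int_{t^\circ}^{t^*}\lambda\le C$. Go backwards from $t^*$. As long as $|\widehat x-x^\circ|\le s$, we have
$$
|\widehat x(t)-x^\circ(t)|\le e_2+V+\int_t^{t^*}\lambda(v)\,|\widehat x(v)-x^\circ(v)|\,dv,
$$
and so $|\widehat x(t)-x^\circ(t)|\le(e_2+V)\exp(\int_{t^\circ}^{t^*}\lambda)$ by Gronwall's inequality. This bound is $o_P(s)$. By continuity, it holds on all of $[t^\circ,t^*]$ with probability tending to one. Thus $|\widehat x(t^\circ)-x_h|\le(e_2+V)\,O_P(1)$.

Theorems~\ref{th1} and~\ref{th2} give $\widehat x_h-x_h=O_P(h_0^m)$; on $\cU$ we use here that $|x_h|\ge c$. Since $\widehat x$ has speed at least $c_G/2$,
$$
|\widehat t_h-t_h|\le C|\widehat x(t^\circ)-\widehat x_h|+Ce_1\le(\rho_0+e_1+e_2)\,O_P(1).
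$$
It remains to insert (\ref{eq:ends}). On $\cP$ use $\eta\le C\rho_0$. On $\cU$ use $\eta^{1/2}\le h_0^m+N^{-(m+1)/(4m+6)}+Cn^{-(m+1)/2}$ and $m/(3m+3)\ge1/4>(m+1)/(4m+6)$.\eop

\subsection{Proof of Theorem \ref{th5}}

We use the two-point method \citep[Theorem 2.2]{tsybakov}. If two models have hatching times $S$ apart and Kullback--Leibler divergence at most $C$, then any estimator errs by at least $S/2$ with probability at least $e^{-C}/4$ under one of them. It is enough to treat each term of $\rho_\cC$ separately. Also, $\Delta\log(1/\Delta)$ is of the order of the largest of $K^{-1}\log K$, $M^{-1}\log M$ and $n^{-m}\log n$. Lower bounds for $\cP$ apply to $\cU$.

Let $u_c$ be a midpoint of two consecutive design ages, and $T_c$ a midpoint of two consecutive design temperatures, each as close to $1/2$ as possible. For every $d>0$, at most $4nd$ design ages lie within $d$ of $u_c$, and at most $4Kd$ design temperatures lie within $d$ of $T_c$. The baseline curves are $L^0_T(u)=1-(u-u_c)^2$. Under them, a larva at the signed root stage $x$ has age $u_c+x$, whatever the profile. We use the signed root stage for $\cF$ as well, since before the peak it is an increasing function of length. We take $x^*=-1/4$ for $\cF$ and $x^*=1/4$ for $\cP$.\\

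\noindent{\em Perturbed curves.} Fix a nonzero smooth $\psi$, supported in $(-1/2,1/2)$, with $|\psi'|\le1/2$. Let $h\to0$, $b=h^m$ and $\cI\subset\{1,\dots,\lfloor0.4/h\rfloor\}$, and let $\epsilon>0$ be a small constant. Let $\varphi$ be $1$-Lipschitz, equal to $T-T_c$ for $|T-T_c|\le b/2$ and to zero for $|T-T_c|\ge b$. Define $L_T^1$ by
$$
L_T^1\big(u_c+x+\varphi(T)f(x)\big)=1-x^2,\qquad f(x)=\epsilon\sum_{i\in\cI}i^{-1}\psi(x/h+i).
$$
On the cell $|x/h+i|\le1/2$, in the coordinate $y=x/h+i$, the map $x\mapsto x+\varphi(T)f(x)$ is $y\mapsto y+a\psi(y)$ with $a=\epsilon\varphi(T)/(ih)=o(1)$. It maps the cell onto itself. Its inverse is $y\mapsto y+g(a,y)$, where $g$ is smooth and vanishes for $a=0$ and for $y$ near $\pm1/2$. With $z=u-u_c$ in this cell,
$$
L_T^1(u)-L_T^0(u)=-2zh\,g(a,z/h+i)-h^2g(a,z/h+i)^2,\qquad h/2\le|z|\le2ih.
$$
The difference is zero outside the cells. Its $q$th derivative in $u$ is therefore bounded by $C\epsilon h^{m+1-q}$, and is $C\epsilon h^{1-q}$-Lipschitz in $T$. So (H1) and (H2) hold for small $\epsilon$, with $u_T=u_c$ and $\lm=1$.\\

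\noindent{\em A matching temperature profile.} Let $\Psi(x)=\sum_{i\in\cI}\psi'(x/h+i)$. Take either $\omega\equiv1$, or $\omega(t)=\sin^2(\pi Mt)$ together with $b=1/M$. On $[-1,0]$ define
$$
x'(t)=\big\{1+b\,\omega(t)\Psi(x(t))f'(x(t))\big\}^{-1},\quad x(0)=x^*,\qquad\theta(t)=T_c+b\,\omega(t)\Psi(x(t)).
$$
Here $0\le b\Psi f'\le1$, so $1/2\le x'\le1$ and $|\theta'|\le\pi/2+Cb/h\le A$. Since $\varphi(\theta)=b\,\omega\Psi$, the path $x(t)$ solves (\ref{eq:stage}) for the curves $L^1$ and the profile $\theta$. Let $t(x)$ be its inverse. If all cells precede $x^*$, the age at collection is exactly $u_c+x^*+S$, where
$$
S=\epsilon h^m\sum_{i\in\cI}\frac1i\int\omega\big(t(hy-hi)\big)\,\psi'(y)^2\,dy\ \ge\ ch^m\sum_{i\in\cI}\frac1i.
$$
The inequality is clear for $\omega\equiv1$. For the other choice, $\omega$ completes at least $cMh\to\infty$ periods while $y$ crosses a fixed interval on which $\psi'^2\ge c$, and $1/2\le x'\le1$. As $S=o(1)$, (H4) holds, and so do the margins in the definitions of $\cF$ and $\cP$.

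Unless stated otherwise, take $\cI=\{i:0.3\le ih\le0.4\}$ for $\cF$ and $\cI=\{1,\dots,\lfloor0.4/h\rfloor\}$ for $\cP$. These give $S\ge ch^m$ and $S\ge ch^m\log(1/h)$ respectively.\\

\noindent{\em The terms in $K$, $n$ and $N$.} Let $\omega\equiv1$, and compare $(L^0,\theta)$ with $(L^1,\theta)$ at the same $x^*$. The data from the scene have the same law and the hatching times differ by $S$.

If $h^m=1/(2K)$, then $\varphi$ vanishes at every design temperature. If $h=1/(n-1)$, then no design age lies in the interior of a cell. In both cases the laboratory data also have the same law. This gives the terms $K^{-1}$ and $n^{-m}$ for $\cF$, and $K^{-1}\log K$ and $n^{-m}\log n$ for $\cP$.

In general the divergence is $\frac\nu2\sum_{k,j}(L^1_{T_k}-L^0_{T_k})^2(t_j^k)\le C\nu(Kb)\,n\,h^{2m+2}=CNh^{3m+2}$. For $\cF$ take $h=N^{-1/(3m+2)}$. For $\cP$ take $\cI=\{1\}$ and $h=N^{-1/(3m+3)}$; at most $6nh$ design ages are then affected, so the divergence is at most $CNh^{3m+3}$. In both cases it is bounded and $S\ge ch^m$.\\

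\noindent{\em The terms in $M$.} Let $h^m=1/M$ and $\omega(t)=\sin^2(\pi Mt)$. Use the curves $L^1$ in both models, with the profiles $\theta$ and the constant $T_c$. The profiles agree at every reading, so all the data have the same law. Since $\varphi(T_c)=0$, the hatching times differ by $S$. This gives $M^{-1}$ for $\cF$ and $M^{-1}\log M$ for $\cP$.\\

\noindent{\em The terms in $n_{obs}$.} Use $L^0$ and a constant profile. For $\cF$ and $\cP$ compare the final stages $x^*$ and $x^*+n_{obs}^{-1/2}$. For $\cU$ compare $-n_{obs}^{-1/4}$ and $-2n_{obs}^{-1/4}$. In each case the mean lengths differ by at most $3n_{obs}^{-1/2}$, so the divergence is bounded.\\

\noindent{\em The remaining terms for $\cU$.} Let $\psi_0$ be smooth, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Put $h=\max\{N^{-1/(2m+3)},1/(n-1)\}$ and $a=\epsilon h^{m+1}$. The curves $L_T^2(u)=L_T^0(u)+a\psi_0((u-u_c)/h)$ satisfy (H1) and (H2) with $\lm=1+a$. Their laboratory data have divergence zero from those of $L^0$ if $h=1/(n-1)$, and at most $CNh^{2m+3}=C$ otherwise. Take a constant profile and feeding larvae with $\ell^*=1-a$. Their age is $u_c-a^{1/2}$ under $L^0$. Under $L^2$ it is $u_c-(2a)^{1/2}$, because $(2a)^{1/2}\le h/4$. The difference is of order $h^{(m+1)/2}$, that is, of order $N^{-(m+1)/(4m+6)}+n^{-(m+1)/2}$.\eop

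\end{document}
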